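\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Var}{Var}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A worst-case $N\log N$ threshold for efficiently estimating the
reliability of a system of nondegenerate components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The reliability of a coherent system of $N$ components is estimated from $T$
component tests. We compare the mean squared error of the best sequential
scheme with the classical bound $Q$ for the optimal allocation. Suppose that
the component reliabilities lie in a fixed interval $[\delta,1-\delta]$ with
$\delta\le 1/4$, that the system reliability lies in $[1/T,1-1/T]$, and that
$N$ is large with $CN\le T\le e^{cN}$. We prove that the worst-case ratio is
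$T^{\Theta(N/T)}$, and we determine the order of its exponent in $\delta$.
Thus $Q$ can be reached uniformly if and only if $T/(N\log N)\to\infty$. The
lower bound holds for a parallel--series system and every estimator. The upper
bound holds for every coherent system with an unbiased estimator.
\end{abstract}

\noindent\textbf{Keywords.} Coherent system; Hypercontractivity; Lower bound;
Parallel--series; Reliability; Sequential allocation.

\section{Introduction}
When the reliability of a system is estimated by testing its components, the
precision depends on how the $T$ available tests are shared among them, see
Berry \cite{berry}. The best shares are functions of the unknown component
reliabilities, so they have to be learned during the experiment. Allocation
schemes were studied by Page \cite{page} for a product of parameters, by Rekab
\cite{rekab} for a series system, and by Hardwick and Stout \cite{hs} for a
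polynomial in two means. In \cite{btt}, Benkamra, Terbeche and Tlemcani treated
parallel--series systems. They derived a lower bound $Q$ for the variance under
a fixed allocation, and gave a hybrid two stage design whose allocation reaches
$Q$ to first order. A Bayesian version is given in \cite{bayes}, and second
order questions for products are studied in \cite{three,song}. In these works
the system is fixed while $T$ grows. Finite sample comparisons with the optimal
allocation are known for linear functions of the means, see \cite{cma} for
stratified sampling and \cite{zhao} for two populations. The latter uses a
worst-case ratio as its criterion, as we do.

The problem studied here is how large $T$ must be, relative to the number $N$
of components, before $Q$ can be reached by any method. The design of
\cite{btt} begins with about $\sqrt T$ tests in each of $n$ subsystems, so it
is not defined until $T$ is of order $n^2$. Let $0<\delta\le1/4$. Assume that
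the component reliabilities lie in $[\delta,1-\delta]$ and the system
reliability in $[1/T,1-1/T]$, and put
\begin{equation}\label{eps}
\ell=\frac{\log T}{\log(1/\delta)},\qquad \eps=\frac{N\ell}{\delta T}.
\end{equation}
Throughout, $c$ and $C$ denote positive absolute constants which may change
from line to line. For $T\ge CN/\delta$, we construct for every coherent system
an unbiased estimate with variance at most $e^{C\eps}Q$. If moreover
$\delta^{-C}\le T\le\delta^{-cN}$, we construct a parallel--series system on
which every sequential scheme, with every estimator, has mean squared error at
least $e^{c\eps}Q$ at some parameter. For fixed $\delta$, the efficiency
obtained in \cite{btt} can therefore be extended to all coherent systems once
$T$ is much larger than $N\log N$, and this condition cannot be weakened even
for parallel--series systems. We know of no earlier bound of either kind. Our
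bounds concern the actual error of the adaptive experiment, rather than the
fixed sample variance formula evaluated at random sample sizes.

The logarithm can be seen in a simple example. Take $2^k$ subsystems in series,
each made of $k$ parallel components of reliability $1/2$. This is the dual of
the tribes function of Ben-Or and Linial \cite{bl}. With $m$ tests per
component, the estimated failure probability of a subsystem has relative
variance $(1+1/m)^k-1$, which is small only when $m$ is much larger than
$k\approx\log_2N$. Our lower bound shows that sequential sampling cannot remove
an obstacle of this kind. Our upper bound shows that no coherent system presents
a larger one. It rests on hypercontractivity \cite{bonami} and its reverse form
\cite{borell,mos}, applied to the importances of the components. Applying
hypercontractivity to these quantities is an idea of Kahn, Kalai and Linial
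\cite{kkl}, developed by Talagrand \cite{tal}, and $\delta\log(1/\delta)$ is the
order of the two point logarithmic Sobolev constant, suitably normalized
\cite{dsc}. We also use unbiased estimation under inverse sampling \cite{gms}
and cyclic cross-fitting with three folds \cite{vlassis}.

Section \ref{prelim} contains the definitions, the moment inequalities and a
two stage design which already reaches the threshold. The lower bound is proved
in section \ref{lower}. In section \ref{upper} a sequential design is shown to
match it, which gives the main result, Theorem \ref{main}. Some remarks close
the paper.

\section{Preliminary results}\label{prelim}
A coherent system is given by a known nondecreasing function
$\phi:\{0,1\}^N\to\{0,1\}$ which depends on each of its variables. The
components are independent and component $i$ works with probability $p_i$.
Write $q_i=1-p_i$ and $\sigma_i=\sqrt{p_iq_i}$. A function on $\{0,1\}^N$ is
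identified with its multilinear extension, so the system reliability is
$R=\phi(p)$. The function $I_i=\partial_i\phi$ takes only the values $0$ and
$1$ on $\{0,1\}^N$, and $I_i(p)$ is the Birnbaum importance of component $i$.
Define
\[
A=\sum_{i=1}^N\sigma_iI_i(p),\qquad Q=\frac{A^2}{T}.
\]
For a parallel--series system with subsystem reliabilities $R_j$ and component
reliabilities $p_{ij}$, one has
$A=R\sum_j\frac{1-R_j}{R_j}\sum_i\sqrt{p_{ij}/q_{ij}}$, so $Q$ is the bound of
\cite[Theorem 2]{btt}.

A test of component $i$ is a new Bernoulli observation with mean $p_i$. A
sequential scheme makes at most $T$ tests. Each one is chosen, possibly at
random, in view of the previous outcomes. We always assume that
$0<\delta\le1/4$ and $T\ge N/\delta$, so that $\ell\ge1$, and that $p$ lies in
\[
\Theta=\left\{p\in[\delta,1-\delta]^N:\ 1/T\le\phi(p)\le1-1/T\right\}.
\]

Any $g$ on $\{0,1\}^N$ has an expansion
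$g(x)=\sum_Ug_U\prod_{i\in U}(x_i-p_i)/\sigma_i$ over the subsets $U$ of
$\{1,\ldots,N\}$. For $\rho>0$ define the Hilbert norm
\[
[g]_\rho^2=\sum_U\rho^{|U|}g_U^2 .
\]
If $\bar p$ consists of independent sample means of fixed sizes $M_i$, then
$g(\bar p)$ is unbiased for $g(p)$ and
\begin{equation}\label{var}
\Var g(\bar p)=\sum_{U\ne\emptyset}g_U^2\prod_{i\in U}\frac1{M_i}.
\end{equation}
In particular $Eg(\bar p)^2=[g]_{1/m}^2$ when all $M_i$ equal $m$. If
$\sum M_i\le T$, the terms with $|U|=1$ give $\Var\phi(\bar p)\ge Q$ by the
Cauchy--Schwarz inequality. Taking all $M_i=1$ gives
$R(1-R)\le\sum_i\sigma_i^2[I_i]_1^2=\sum_i\sigma_i^2I_i(p)\le A/2$. Hence
$A\ge1/T$ on $\Theta$.

To avoid very small importances, put $J_i=T^{-2}+(1-T^{-2})I_i$ and
\[
b_i(x)=\sqrt{x_i(1-x_i)}\,J_i(x),\qquad w_i(x)=\frac{b_i(x)}{\sum_jb_j(x)}.
\]
We write $b_i$ and $w_i$ for the values at $p$, and $B=\sum_ib_i$. Then
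\begin{equation}\label{B}
A\le B\le A+NT^{-2}\le(1+N/T)A .
\end{equation}
The $L^s$ norm of a random variable is written $\|\cdot\|_s$. We shall use
Rio's inequality \cite[Proposition 2.1]{rio}: if $s\ge2$ and $E(Y\mid X)=0$,
then
\begin{equation}\label{rio}
\|X+Y\|_s^2\le\|X\|_s^2+(s-1)\|Y\|_s^2 .
\end{equation}

\subsection{Relative accuracy of the estimated importances}
A sample mean may equal $0$ or $1$, and this can make an important component
look irrelevant. We therefore use the following estimate, called a
\emph{reading of size $M$}, where $M\delta\ge4$. Test the component $M$ times
and let $S$ be the number of successes. If $2\le S\le M-2$, put $\hat p=S/M$.
If $S\le1$, continue until the second success, at test number $\tau$, and put
$\hat p=1/(\tau-1)$. If $S\ge M-1$, do the same with failures and put
$\hat p=1-1/(\tau-1)$.

\begin{proposition}\label{reading}
A reading of size $M$ of a component with reliability
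$p=1-q\in[\delta,1-\delta]$ satisfies $0<\hat p<1$, $E\hat p=p$ and
\[
\|\hat p-p\|_8^2\le\frac{Cpq}{M},\qquad
E\left(\frac{\hat p}{p}\right)^{\pm36}\le C,\qquad
E\left(\frac{1-\hat p}{q}\right)^{\pm36}\le C .
\]
The number of tests after the first $M$ has mean at most $16/(M\delta^2)$. It
is stochastically at most the waiting time for two successes of probability
$\delta$.
\end{proposition}

\begin{proof}
We have
$E(\hat p;S\le1)=\sum_{n>M}p^2q^{n-2}=pq^{M-1}=E(S/M;S\le1)$, and likewise on
$\{S\ge M-1\}$. So $\hat p$ is unbiased. Since $|\hat p-S/M|\le1/M$ and
$Mpq\ge3$, the central and positive moments follow from the binomial bound
$\|S-Mp\|_{36}\le C\sqrt{Mpq}$.

Let $\tau_2$ be the time of the second success in an unending series of tests.
Then $1/\hat p\le2M/(S+1)+\tau_2$. Here $E(p\tau_2)^{36}\le C$, and
\[
E(S+1)^{-k}\le k!\,E\frac1{(S+1)\cdots(S+k)}\le\frac{k!}{(Mp)^k}.
\]
This gives the negative moment, and $1-\hat p$ is treated in the same way.
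Finally, by Chebyshev's inequality further tests are needed with probability at
most $8/(M\delta)$. They wait for at most two outcomes, each of probability at
least $\delta$.
\end{proof}

Start from the vector $p$ and replace some or all of its coordinates, one at a
time and each at most once, by readings of size at least $m$ made with new
tests. The next coordinate, the size of its reading and the decision to stop may
depend on everything observed so far. We call the resulting vector an
\emph{$m$-substitution}.

\begin{proposition}\label{hyper}
There are absolute constants $C_0\ge4$ and $C_1\ge1$ such that the following
holds for $m\delta\ge C_0$ and every $m$-substitution $\hat p$.
\begin{enumerate}
\item[(i)] If $g:\{0,1\}^N\to[0,1]$ and $g(p)\ge T^{-3}$, then
\[
\left\|\left(g(\hat p)/g(p)\right)^{\pm1}\right\|_{16}\le K_m,
\qquad\text{where } K_m=\exp\left(\frac{C_0\ell}{m\delta}\right).
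\]
Moreover $[g]_{1/m}\le K_m\,g(p)$.
\item[(ii)] For every real $g$, one has $\|g(\hat p)\|_8\le[g]_\rho$ with
$\rho=C_1/m$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Write $|g|_s=(Eg(X)^s)^{1/s}$, where $X$ has independent Bernoulli
coordinates with means $p_i$. Consider first a function $f\ge0$ of one variable
with $f(p)=1$, and let $v=\Var f(X)$. By symmetry assume $f(1)\ge f(0)$. Then
$f(\hat p)=1+a(Z-1)$ with $Z=\hat p/p$, $a=1-f(0)\in[0,1]$ and $v=a^2q/p$.
Taylor's formula gives
\[
f(\hat p)^{\pm16}\le1\pm16a(Z-1)+Ca^2(Z-1)^2\max(Z^{18},Z^{-18}).
\]
By the Cauchy--Schwarz inequality and Proposition \ref{reading},
\begin{equation}\label{one}
Ef(\hat p)^{\pm16}\le1+C_2v/m
\end{equation}
for an absolute constant $C_2$.

Put $\beta=16C_2/(m\delta\log(1/\delta))$. If $C_0$ is large, then
$\beta\log(1/\delta)\le1/2$. The functions $y^{1+\beta}$ and $-y^{1-\beta}$ then
have second derivative at least $\beta/(4\max(1,y))$ on $(0,1/\delta]$. On
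$[0,1/\delta]$, each therefore exceeds its tangent at $1$ by at least
\[
\frac{\beta(y-1)^2}{4}\int_0^1\frac{1-t}{1+t/\delta}\,dt
\ge\frac{\beta\delta\log(1/\delta)}{16}(y-1)^2=\frac{C_2}{m}(y-1)^2 .
\]
As $f\le1/\delta$, we get $Ef(X)^{1+\beta}\ge1+C_2v/m$ and
$Ef(X)^{1-\beta}\le1-C_2v/m$. Together with (\ref{one}), this yields
\begin{equation}\label{two}
Ef(\hat p)^{16}\le|f|_{1+\beta}^{16},\qquad
Ef(\hat p)^{-16}\le|f|_{1-\beta}^{-16}.
\end{equation}
By homogeneity, (\ref{two}) holds for every nonzero $f\ge0$.

Let $g_t$ be the function of the remaining variables obtained by inserting the
first $t$ readings in $g$. Suppose that step $t$ replaces coordinate $j$. For
$y\in\{0,1\}$, let $f_\pm(y)$ be the value of $|\cdot|_{1\pm\beta}$ on the
restriction of $g_{t-1}$ to $x_j=y$. Then
$|f_\pm|_{1\pm\beta}=|g_{t-1}|_{1\pm\beta}$. The function $g_t$ is a convex
combination of the two restrictions, so Minkowski's inequality and its reverse
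for exponents below $1$ give
\[
|g_t|_{1+\beta}\le f_+(\hat p_j),\qquad|g_t|_{1-\beta}\ge f_-(\hat p_j).
\]
By (\ref{two}), both $|g_t|_{1+\beta}^{16}$ and $|g_t|_{1-\beta}^{-16}$ are
supermartingales. At the last step, $g(\hat p)=|g_t|_1$ lies between
$|g_t|_{1-\beta}$ and $|g_t|_{1+\beta}$. Since $0\le g\le1$, it follows that
\[
\|g(\hat p)\|_{16}\le|g|_{1+\beta}\le g(p)^{1-\beta},\qquad
\|1/g(\hat p)\|_{16}\le|g|_{1-\beta}^{-1}\le g(p)^{-1-2\beta}.
\]
Finally $g(p)^{-2\beta}\le T^{6\beta}\le K_m$ if $C_0\ge96C_2$. The argument for
the positive power uses no negative moments, so it also applies to ordinary
sample means of size $m$. This bounds $[g]_{1/m}$.

(ii) Write $g_{t-1}=u+v\,(x_j-p_j)/\sigma_j$, where the functions $u$ and $v$ do
not involve $x_j$. Then $[g_{t-1}]_\rho^2=[u]_\rho^2+\rho[v]_\rho^2$, and
$g_t=u+\xi v$ with $\xi=(\hat p_j-p_j)/\sigma_j$. If $\alpha$ is the coordinate
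of $u$ in the direction of $v$, then
\[
[g_t]_\rho^2=(\alpha+\xi[v]_\rho)^2+\left([u]_\rho^2-\alpha^2\right).
\]
Given the past, $\xi$ is centered and $7\|\xi\|_8^2\le\rho$ if $C_1$ is large.
By (\ref{rio}) with $s=8$, the conditional $L^4$ norm of $[g_t]_\rho^2$ is at
most $[g_{t-1}]_\rho^2$. Thus $[g_t]_\rho^8$ is a supermartingale. At the last
step $|g(\hat p)|\le[g_t]_\rho$, which proves (ii).
\end{proof}

We apply this to the weights. For an $m$-substitution $\hat p$, put
$Z_i=b_i(\hat p)/b_i$ and $\bar Z=\sum_iw_iZ_i$, so that
$w_i(\hat p)/w_i=Z_i/\bar Z$. The function $b_i(x)$ is the geometric mean of
\begin{equation}\label{pair}
x_iJ_i(x)\quad\text{and}\quad(1-x_i)J_i(x).
\end{equation}
Both are multilinear and satisfy the hypotheses of (i). Using also
$1/\bar Z\le\sum_iw_i/Z_i$, we obtain
\begin{equation}\label{crude}
\|Z_i^{\pm1}\|_{16}\le K_m,\qquad\|\bar Z^{\pm1}\|_{16}\le K_m,\qquad
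\|w_i/w_i(\hat p)\|_8\le K_m^2 .
\end{equation}
Since $0\le I_i\le J_i\le 1$, we also have
\begin{equation}\label{IJ}
[I_i]_{1/m}\le[J_i]_{1/m}\le K_mJ_i(p).
\end{equation}

\subsection{A two stage design for a coherent system}\label{twostage}
Let $m$ be an integer with $C_0/\delta\le m\le T/(6N)$.

\begin{description}
\item[Stage 1.] Take a reading $\hat p_i$ of size $m$ of each component and put
$\tilde w_i=w_i(\hat p)$. If the readings are not complete after $2Nm$ tests,
interrupt them and put $\tilde w_i=1/N$.
\item[Stage 2.] Make $M_i=m+\lfloor(T-3Nm)\tilde w_i\rfloor$ new tests of
component $i$. Put $\hat R=\phi(\bar p)$, where $\bar p$ is the vector of their
sample means.
\end{description}

At most $T$ tests are used. By Proposition \ref{reading} and Chernoff's bound,
an interruption has probability at most
$P(\mathrm{Bin}(Nm,\delta)<2N)\le e^{-Nm\delta/8}$. So (\ref{crude}) gives, for
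$s=1,2$,
\begin{equation}\label{tilde}
E(w_i/\tilde w_i)^s\le K_m^{2s}+N^se^{-Nm\delta/8}\le K_m^{2s}+\frac{C}{m\delta}.
\end{equation}

\begin{theorem}\label{thtwo}
Let $T\ge12C_0N/\delta$ and
$m=\lceil(T/N)\min(1/12,\,C_0\sqrt\eps)\rceil$. For every coherent system and
every $p\in\Theta$, the two stage estimate is unbiased and
\[
\Var\hat R\le e^{C(\eps+\sqrt\eps)}\,Q .
\]
\end{theorem}

\begin{proof}
This $m$ is admissible, since $T\sqrt\eps/N=\sqrt{T\ell/(N\delta)}\ge1/\delta$.
Given Stage 1, the estimate is unbiased. By (\ref{var}), (\ref{IJ}) and
$M_j\ge m$, its conditional variance is at most
\[
\sum_i\frac1{M_i}\sum_{U\ni i}\phi_U^2\,m^{1-|U|}
=\sum_i\frac{\sigma_i^2[I_i]_{1/m}^2}{M_i}
\le\frac{K_m^2B^2}{T-3Nm}\sum_iw_i\,\frac{w_i}{\tilde w_i}.
\]
Taking expectations and using (\ref{B}) and (\ref{tilde}), we get
\[
\Var\hat R\le Q\exp\left(\frac{CNm}{T}+\frac{C\ell}{m\delta}\right).
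\]
Here $Nm/T\le C\sqrt\eps$ and
$\ell/(m\delta)=\eps T/(Nm)\le12\eps+\sqrt\eps$.
\end{proof}

\section{Lower bound for the error of any sequential scheme on a
parallel--series system}\label{lower}
The system used below has one critical component in series with many redundant
subsystems, a few of which are secretly weaker than the others. A scheme must
either look for the weak subsystems, with tests taken from the critical
component, or accept the error they cause. We measure the first loss by the
van Trees method \cite{gl} and the second by Assouad's method \cite{tsy}. We use
the Bretagnolle--Huber inequality \cite[Lemma 2.6]{tsy},
$\int\min(dP,dP')\ge\frac12e^{-KL(P,P')}$, where $KL$ is the Kullback--Leibler
divergence.

\begin{theorem}\label{thlow}
There are absolute constants $c>0$ and $\ell_0$ with the following property. If
$T\ge N/\delta$ and $\ell_0\le\ell\le N/\ell_0$, there is a parallel--series
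system with at most $N$ components such that, for every sequential scheme and
every estimator $\hat R$,
\[
E_p(\hat R-R)^2\ge e^{c\eps}\,Q
\]
at some $p$ with all coordinates in $[\delta,1-\delta]$ and $1/4\le R\le3/4$.
\end{theorem}

\begin{proof}
The construction uses an integer $r\ge2$, with $h=\log r$, and a number
$\lambda\in(0,1]$. They will be chosen at the end so that
\begin{equation}\label{cond}
1\le\eps/\lambda\le\ell,\qquad h\le\ell/80,\qquad 2r\ell\le N-1 .
\end{equation}

\emph{The system.} Put $F_0=\lambda\sqrt\delta/(8N)$ and define the integer $k$
by $\delta^{k+1}\le F_0<\delta^k$. The number
$1/F_0=8\sqrt\delta\,T\eps/(\lambda\ell)$ lies between $\delta T/\ell$ and
$T/\delta$. Since $T=\delta^{-\ell}$, we have $\ell/2\le k\le2\ell-1$ when
$\ell_0$ is large. Let $u=\min(F_0\delta^{-k},1/2)$ and $F=u\delta^k$. Then
$\delta\le u\le1/2$ and $F_0/2\le F\le F_0$.

Connect a single component, numbered $0$, in series with $n=Lr$ subsystems of
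$k+1$ parallel components each, where $L=\lfloor(N-1)/(r(k+1))\rfloor$. By
(\ref{cond}), $L\ge1$ and $n\ge N/(8\ell)$. Divide the subsystems into $L$
groups of $r$.

\emph{The prior.} In each subsystem one component fails with probability $u$.
The other $k$ fail with probability $\delta$ if the subsystem is normal, and
with probability $\delta'=\delta r^{1/k}\le1/2$ if it is weak. The subsystem
then fails with probability $F$ or $rF$. Independently in each group, with
probability $1/2$ all subsystems are normal, and otherwise exactly one, chosen
uniformly, is weak. Independently of this, $p_0$ has density
$f(t)=6\cos^2(3\pi(t-1/2))$ on $[1/3,2/3]$. Expectations below include the prior.

Write $R=p_0Y$, where $Y=\prod_\gamma Y_\gamma$ is the product of the group
reliabilities. The failure probabilities $F_j$ of the subsystems always satisfy
$\sum_jF_j\le2nF\le1/8$. Hence $Y\ge7/8$ and $1/4\le R\le3/4$. Put
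$G=Y^2\sigma_0^2\in[1/6,1/4]$. Component $0$ contributes $\sqrt G$ to $A$, and
each component of subsystem $j$ contributes at most $F_j/\sqrt\delta$. Thus
$A\le\sqrt G+2NF_0/\sqrt\delta=\sqrt G+\lambda/4$, and
\begin{equation}\label{Qup}
TQ\le G+\lambda .
\end{equation}

Under any sequential scheme the likelihood factorizes over the components. So
$p_0$ and the groups remain independent given the data $\mathcal D$. With
$p_0^*=E(p_0\mid\mathcal D)\ge1/3$, this gives
\begin{equation}\label{split}
E(\hat R-R)^2\ge E\Var(R\mid\mathcal D)
\ge E\left[Y^2(p_0^*-p_0)^2\right]+\tfrac19E\Var(Y\mid\mathcal D).
\end{equation}
Let $M_0$ be the number of tests of component $0$, and define
\[
z=\frac{E(T-M_0)}{\eps T}\in[0,1/\eps].
\]

\emph{The first term of (\ref{split}).} Let $S_0$ be the number of successes of
component $0$. With a prime denoting differentiation in $p_0$, put
\[
\Psi=Y\left(S_0-M_0p_0+\frac{(\sigma_0^2f)'}{f}\right).
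\]
If $\mathcal L$ is the likelihood, then
$\Psi f\mathcal L=Y(\sigma_0^2f\mathcal L)'$. Integration by parts in $p_0$
gives $E[Y(p_0^*-p_0)\Psi]=EG$. By Wald's identities, $S_0-M_0p_0$ has mean $0$
and variance $\sigma_0^2E_pM_0$ given $p$. Hence $E\Psi^2\le E(GM_0)+C_3$, where
$C_3=\int((\sigma_0^2f)')^2/f$ is a finite absolute constant. Expanding
$E(Y(p_0^*-p_0)-\Psi/T)^2\ge0$, we find
\begin{equation}\label{first}
T\,E\left[Y^2(p_0^*-p_0)^2\right]\ge EG+\frac{E[G(T-M_0)]-C_3}{T}
\ge EG+\frac{\eps z}{6}-\frac{C_3}{T}.
\end{equation}

\emph{The second term of (\ref{split}).} Each $Y_\gamma$ takes two values,
whose difference is $(1-F)^{r-1}(r-1)F\ge rF/3$. Let $\pi_\gamma$ be the
posterior probability that group $\gamma$ contains a weak subsystem. Posterior
independence and $Y\ge7/8$ give
\[
\Var(Y\mid\mathcal D)\ge\left(\frac78\right)^2\left(\frac{rF}{3}\right)^2
\sum_\gamma\pi_\gamma(1-\pi_\gamma).
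\]
Let $P_\gamma$ and $P'_\gamma$ be the laws of the data given that the group
contains no weak subsystem or one, respectively. Then
\[
E\pi_\gamma(1-\pi_\gamma)
=\frac12\int\frac{dP_\gamma\,dP'_\gamma}{dP_\gamma+dP'_\gamma}
\ge\frac14\int\min(dP_\gamma,dP'_\gamma)
\ge\frac18e^{-KL(P_\gamma,P'_\gamma)}.
\]
When a subsystem is changed from normal to weak, each test in it contributes a
divergence of at most
\[
d=\frac{(\delta'-\delta)^2}{\delta'(1-\delta')}\le\frac{32\,\delta h^2}{\ell^2},
\]
because $r^{1/k}-1\le2h/k\le4h/\ell$. Let $T_\gamma$ be the number of tests in
group $\gamma$. Convexity of the divergence and the chain rule give
\[
KL(P_\gamma,P'_\gamma)
\le\frac dr\,E(T_\gamma\mid\text{no weak subsystem in }\gamma)
\le\frac{2d}{r}\,ET_\gamma .
\]
As $\sum_\gamma ET_\gamma\le z\eps T=zN\ell/\delta$, the average of these
divergences over the $L$ groups is at most $2dzN\ell/(n\delta)\le512h^2z$. Also
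$Lr^2F^2=rnF^2\ge r\lambda^2/(2048\,\eps T)$. We apply Jensen's inequality to the
average over the groups and combine the result with (\ref{split}) and
(\ref{first}). For an absolute constant $c_1>0$,
\begin{equation}\label{trade}
T\,E(\hat R-R)^2\ge EG-\frac{C_3}{T}+\frac{\eps z}{6}
+\frac{c_1\lambda^2}{\eps}\,e^{h-512h^2z}.
\end{equation}

\emph{Choice of $r$ and $\lambda$.} It suffices to show that
$E(\hat R-R)^2\ge e^{c\eps}EQ$. We first fix a large absolute constant $\eps_0$,
and take $\ell_0$ large after all other constants.

Suppose that $\eps\ge\eps_0$. Take $\lambda=1$ and
$r=\lfloor e^{\eps/1024}\rfloor$. Conditions (\ref{cond}) hold because
$\eps\le\ell$ and $N=\eps\delta T/\ell\ge4^{\ell-1}/\ell$. From $z\le1/\eps$ we
get $512h^2z\le h/2$, and $C_3/T\le1/6\le EG$. By (\ref{Qup}) and (\ref{trade}),
\[
\frac{E(\hat R-R)^2}{EQ}\ge\frac{4c_1\sqrt r}{5\eps}\ge e^{\eps/4096}
\]
if $\eps_0$ is large enough.

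Suppose now that $\eps<\eps_0$. Let $r$ be an absolute constant with
$h\ge\eps_0$ and $c_1\sqrt r\ge6\cdot10^4h$, and take
$\lambda=\eps/(2\cdot10^4h)$. For large $\ell_0$, conditions (\ref{cond}) hold,
and $C_3/T\le\lambda$ because $\eps T=N\ell/\delta$. If $z\ge1/(1024h)$, then
$\eps z/6\ge3\lambda$. Otherwise the last term of (\ref{trade}) is at least
$c_1\lambda^2\sqrt r/\eps\ge3\lambda$. In both cases
\[
\frac{E(\hat R-R)^2}{EQ}\ge\frac{EG+2\lambda}{EG+\lambda}
\ge1+\frac{4\lambda}{5}\ge e^{\lambda/2},
\]
and $\lambda$ is a constant multiple of $\eps$.
\end{proof}

\section{A sequential design which matches the lower bound}\label{upper}
Theorems \ref{thtwo} and \ref{thlow} match when $\eps$ is bounded below. For
small $\eps$, the term $\sqrt\eps$ must be removed. We do this by learning the
weights more accurately and then reusing the tests spent on learning them.

In this section $m=\lceil C_4\ell/\delta\rceil$ and $\rho=C_1/m$. The absolute
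constant $C_4$ is taken so large that $m'=\lfloor1/(2\rho)\rfloor$ is at least
$C_0\ell/\delta$. Then $K_m\le K_{m'}\le e$, $\rho\le\delta$ and
$Nm\le C\eps T$. Until Theorem \ref{thup} we assume that
\begin{equation}\label{big}
100Nm\le T .
\end{equation}

\subsection{The pilot}
The pilot produces positive weights $W_1,\ldots,W_N$ with sum $1$. Put
$m_s=2^sm$. All readings are made with new tests.

\begin{description}
\item[Start.] Run Stage 1 of subsection \ref{twostage} with the present $m$, and
keep its weights $\tilde w$ in reserve. Declare all components active.
\item[Round $s=0,1,\ldots$] Take a provisional reading of size $m_s$ of each
active component. Let $p^{(s)}$ consist of these readings and the final readings
of the components already retired. Retire each active $i$ with
$Tw_i(p^{(s)})\le1200\,m_s$, and take a final reading of it, of size $m_s$.
\item[End.] When no component is active, put $W=w(p^{(\infty)})$, where
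$p^{(\infty)}$ is the vector of final readings. If the rounds would need more
than $T/50$ tests, interrupt them at that limit and put $W=\tilde w$.
\end{description}

Let $n_i$ be the number of tests of component $i$ in the pilot, so that
$\sum_in_i\le T/25$. Define
\[
\chi(W)=\sum_i\frac{w_i^2}{W_i}-1=\sum_i\frac{(w_i-W_i)^2}{W_i}.
\]
The interaction between components is measured by the symmetric matrix
\[
H_{ij}=\sigma_i^2\sigma_j^2[\partial_i\partial_j\phi]_\rho^2
=\sum_{U\ni i,j}\rho^{|U|-2}\phi_U^2\quad(i\ne j),\qquad H_{ii}=mb_i^2 .
\]
Since $|U|-1\le2^{|U|-1}$, we have
$\sum_{j\ne i}H_{ij}\le\rho^{-1}\sigma_i^2[I_i]_{2\rho}^2$. Applying (\ref{IJ})
with $m'$ gives
\begin{equation}\label{rows}
\sum_jH_{ij}\le Cmb_i^2 .
\end{equation}

\begin{proposition}\label{pilot}
Under (\ref{big}), the pilot satisfies
\[
E(w_i/W_i)^2\le C,\qquad E\chi(W)\le C\eps,\qquad
E\sum_i\left(n_i-\frac{Tw_i}{100}\right)_+\le C\eps T .
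\]
\end{proposition}

\begin{proof}
We first study the rounds without interruption. They stop at the latest when
$1200m_s\ge T$, and we set $p^{(s)}=p^{(\infty)}$ after they stop.

\emph{Accuracy.} Fix $s$. The vector $p^{(s)}$ is obtained from $p$ by steps
$(t,j)$, with $t\le s$ and $j\le N$, taken in lexicographic order. For $t<s$, let
$D_{tj}$ be the event that $j$ retires in round $t$, and on this event insert its
final reading. Let $D_{sj}$ be the event that $j$ is active in round $s$, and on
this event insert its provisional reading. Each event is known before the
corresponding reading is taken. So $p^{(s)}$ and all the intermediate vectors are
$m$-substitutions. By (\ref{crude}) and Markov's inequality,
$P(D_{tj})\le C(m_t/(Tw_j))^8$ for $t<s$. Summing geometric series on both sides
of $m_t=Tw_j$, we get
\begin{equation}\label{retire}
\sum_{t\le s}\frac{P(D_{tj})^{1/4}}{m_t}\le\frac1{m_s}+\frac{C}{Tw_j}.
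\end{equation}

Let $g$ be either function in (\ref{pair}). Its values along the steps form a
martingale. If $p'$ is the vector just before step $(t,j)$, the increment is
$1_{D_{tj}}\partial_jg(p')(\hat p_j-p_j)$, where the reading $\hat p_j$ is
independent of the past. By H\"older's inequality and Propositions \ref{reading}
and \ref{hyper}(ii), its squared $L^4$ norm is at most
\[
C\,P(D_{tj})^{1/4}\,\sigma_j^2[\partial_jg]_\rho^2/m_t .
\]
Moreover $\sigma_j^2[\partial_jg]_\rho^2\le Cg(p)^2H_{ij}/b_i^2$. For $j\ne i$,
this holds because the norm is multiplicative over disjoint sets of variables,
while $[x_i]_\rho^2\le2p_i^2$ and $[1-x_i]_\rho^2\le2q_i^2$. For $j=i$, it
follows from $[J_i]_\rho\le eJ_i(p)$ and $1/\delta\le m$. Summing by (\ref{rio})
in $L^4$, and using (\ref{rows}) and (\ref{retire}), we obtain
\[
\left\|\frac{g(p^{(s)})}{g(p)}-1\right\|_4^2\le C(2^{-s}+\eta_i),
\qquad\text{where }\eta_i=\sum_j\frac{H_{ij}}{b_i^2\,Tw_j}.
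\]
An individual $\eta_i$ may be large. However, the symmetry of $H$ and
(\ref{rows}) show that
\begin{equation}\label{sym}
\sum_iw_i\eta_i=\frac1T\sum_{i,j}\frac{H_{ij}}{b_ib_j}
\le\frac1T\sum_{i,j}\frac{H_{ij}}{b_i^2}\le\frac{CNm}{T}\le C\eps .
\end{equation}
Let $Z_i$ and $\bar Z$ be formed from $p^{(s)}$. A geometric mean lies between
its two arguments, so $\|Z_i-1\|_4^2\le C(2^{-s}+\eta_i)$. By convexity and
(\ref{sym}),
\begin{equation}\label{fine}
\|Z_i-\bar Z\|_4^2\le C(2^{-s}+\eta_i+\eps).
\end{equation}
Now $\chi(w(p^{(s)}))=\sum_iw_i(Z_i-\bar Z)^2/(Z_i\bar Z)$. By H\"older's
inequality, (\ref{crude}), (\ref{sym}) and (\ref{fine}), its mean is at most
$C(2^{-s}+\eps)$. Letting $s\to\infty$ gives $E\chi(w(p^{(\infty)}))\le C\eps$.

\emph{Cost.} Let $n_i'$ be the number of tests of component $i$ in the
uninterrupted rounds. The tests beyond the sizes of its readings have total mean
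at most $\sum_s32/(m_s\delta^2)\le4m$. If $i$ retires in round $0$, the sizes add
up to $2m$. If it retires in round $s+1$, they add up to at most $6m_s$, and
\[
\frac{w_i(p^{(s)})}{w_i}>\frac{1200\,m_s}{Tw_i}.
\]
When $6m_s>Tw_i/100$, the right side exceeds $2$. Also
$\|w_i(p^{(s)})/w_i-1\|_2\le\|Z_i-\bar Z\|_4\|1/\bar Z\|_4$. So Chebyshev's
inequality and (\ref{fine}) give
\begin{align*}
E\left(n_i'-\frac{Tw_i}{100}\right)_+
&\le Cm+C\sum_{s:\,m_s>Tw_i/600}m_s(2^{-s}+\eta_i+\eps)
\left(\frac{Tw_i}{m_s}\right)^2\\
&\le Cm+CTw_i(\eta_i+\eps).
\end{align*}
By (\ref{sym}), the sum over $i$ is at most $C\eps T$. An interruption only
lowers the counts, and the start adds at most $2Nm$ tests. This proves the third
assertion.

\emph{Interruption.} An interruption implies
$\sum_i(n_i'-Tw_i/100)_+>T/100$, so it has probability at most $C\eps$. It is
independent of $\tilde w$, and $E\chi(\tilde w)\le C$ by (\ref{tilde}). Hence
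$E\chi(W)\le C\eps$. The first assertion follows from (\ref{crude}) and
(\ref{tilde}).
\end{proof}

\subsection{The design and the main result}
We keep three separate records, numbered $\nu=1,2,3$ cyclically. A record holds,
for each component, the outcomes of its tests in the order in which they were
made.

\begin{description}
\item[Phase 1.] Run three independent pilots, one in each record. Denote their
weights by $W^\nu$ and their counts by $n_i^\nu$.
\item[Phase 2.] Put $M_i^\nu=m+\lfloor TW_i^{\nu+1}/6\rfloor$. In record $\nu$,
make $(M_i^\nu-n_i^\nu)_+$ more tests of component $i$. Let $\hat R_\nu$ be the
value of $\phi$ at the means of the first $M_i^\nu$ outcomes of each component
$i$ in that record.
\item[Phase 3.] Put $\Omega=\sum_{\nu,i}(n_i^\nu-M_i^\nu)_+$ and
$T'=T/2-4Nm-\Omega$. Make $m+\lfloor T'W_i^1\rfloor$ new tests of component $i$,
and let $\hat R'$ be the value of $\phi$ at their means. The estimate is
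\[
\hat R=\tfrac16(\hat R_1+\hat R_2+\hat R_3)+\tfrac12\hat R' .
\]
\end{description}

Since $\Omega\le3T/25$, we have $T'\ge T/4$. The first two phases use at most
$T/2+3Nm+\Omega$ tests and the third at most $T'+Nm$, so the total is at most
$T$.

\begin{theorem}\label{thup}
Let $T\ge12C_0N/\delta$. Use the above design if (\ref{big}) holds, and the
design of Theorem \ref{thtwo} otherwise. For every coherent system and every
$p\in\Theta$, the estimate is unbiased and
\[
\Var\hat R\le e^{C\eps}\,Q .
\]
\end{theorem}

\begin{proof}
If (\ref{big}) fails, then $\eps\ge c$ and Theorem \ref{thtwo} applies. Assume
(\ref{big}), and regard the records as independent infinite arrays of outcomes
drawn in advance. Given the other two arrays, the sizes $M_i^\nu$ are fixed, so
$\hat R_\nu$ has conditional mean $R$. The estimate $\hat R_{\nu+1}$ is a
function of those two arrays. Hence $\hat R_1,\hat R_2,\hat R_3$ are unbiased and
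pairwise uncorrelated. Given all three arrays, $\hat R'$ has conditional mean
$R$. Therefore $\hat R$ is unbiased and
\begin{equation}\label{sum}
\Var\hat R=\frac1{36}\sum_{\nu=1}^3\Var\hat R_\nu+\frac14\Var\hat R' .
\end{equation}

Consider fixed sizes $M_i\ge\max(m,tW_i)$. By (\ref{var}), the inequality
$1/m\le\rho$, the symmetry of $H$ and (\ref{rows}),
\begin{align}
\Var\phi(\bar p)
&\le\sum_i\frac{b_i^2}{M_i}+\sum_{i\ne j}\frac{H_{ij}}{M_iM_j}
\le\sum_i\frac{b_i^2}{M_i}+Cm\sum_i\frac{b_i^2}{M_i^2}\nonumber\\
&\le\frac{B^2}{t}\left(1+\chi(W)+\frac{Cm}{t}\sum_i\frac{w_i^2}{W_i^2}\right).
\label{fixed}
\end{align}
With $t=T/6$, Proposition \ref{pilot} gives
$\Var\hat R_\nu\le(1+C\eps)\,6B^2/T$.

Next, $(w_i/100-W_i/6)_+\le(w_i-W_i)^2/W_i$, because the left side vanishes
unless $W_i\le w_i/2$. Thus
\[
\Omega\le\sum_{\nu,i}\left(n_i^\nu-\frac{Tw_i}{100}\right)_+
+T\sum_\nu\chi(W^\nu),
\]
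and $E\Omega\le C\eps T$. As $T'\ge T/4$, it follows that
$E(1/T')\le(1+C\eps)\,2/T$. Applying (\ref{fixed}) with $t=T'$ now gives
$\Var\hat R'\le(1+C\eps)\,2B^2/T$. By (\ref{sum}) and (\ref{B}),
$\Var\hat R\le(1+C\eps)Q$.
\end{proof}

To state the main result, define
\[
\mathcal E(N,T,\delta)=\sup_\phi\ \inf\ \sup_{p\in\Theta}
\frac{E_p(\hat R-R)^2}{Q}.
\]
Here $\phi$ ranges over the coherent systems with at most $N$ components and
nonempty $\Theta$, and the infimum is over all sequential schemes and all
estimators.

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ such that, if $0<\delta\le1/4$,
$T\ge CN/\delta$ and $\delta^{-C}\le T\le\delta^{-cN}$, then
\[
c\,\frac{N\log T}{T\,\delta\log(1/\delta)}\le\log\mathcal E(N,T,\delta)
\le C\,\frac{N\log T}{T\,\delta\log(1/\delta)}.
\]
The same holds if only parallel--series systems, only unbiased estimators, or
only parameters with $1/4\le R\le3/4$ are allowed. In particular, for fixed
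$\delta$ and $N\to\infty$ with $T$ in this range,
\[
\mathcal E\to1\iff\frac{T}{N\log N}\to\infty,\qquad
\mathcal E\to\infty\iff\frac{T}{N\log N}\to0 .
\]
\end{theorem}

\begin{proof}
The two inequalities follow from Theorems \ref{thlow} and \ref{thup}, since
$\eps$ increases with $N$. For $T\ge N\to\infty$, the quantity $N\log T/T$ tends
to $0$ exactly when $T/(N\log N)\to\infty$, and to $\infty$ exactly when
$T/(N\log N)\to0$.
\end{proof}

\section{Conclusion}
In the range of Theorem \ref{main}, the worst-case factor by which the best
sequential scheme misses $Q$ is $e^{\Theta(\eps)}$. For fixed $\delta$, this
factor is a power of $N$ when the number of tests per component is a large
constant, and it is $1+\Theta(N\log T/T)$ when $T\ge N\log N$. Three facts lead
to this result:
\begin{itemize}
\item the importance of a component in a coherent system is the probability of
an event, so logarithmically many tests per component determine each regularized
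weight up to a constant factor, in the sense of (\ref{crude});
\item the tests spent on learning the allocation can be reused without bias, at a
relative cost of order $\eps$;
\item weak subsystems hidden in a parallel--series system force a loss of the
same order.
\end{itemize}
The constants are large and have not been optimized, so we make no claim about
small samples. The system of section \ref{lower} depends on $N$, $T$ and
$\delta$, and a particular system may need fewer tests. The designs use $\delta$
and require the evaluation of $\phi$ and its derivatives, which is immediate for
parallel--series systems but can be expensive in general. The exact constant in
the exponent, and the least number of stages which gives an excess of order
$\eps$, are left open.

\end{document}
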